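# THE OPTIMAL RATE AND THE LIMITS OF EXPLICIT ERROR ESTIMATES FOR THE CHEBYSHEV–HALLEY FAMILY

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Chebyshev–Halley iterations, $0\le\lambda\le1$, under the condition given by a convex analytic majorizing function with nonnegative third derivative, for example the γ-condition. We set aside the fourth order case, where $\lambda=1$ and the majorant is quadratic. Near the threshold of the convergence criterion, the worst-case error decays like $\exp(-3^n\Lambda)$. We find the asymptotics of $\Lambda$ at that threshold. They contain a power depending on $\lambda$ and a log-periodic factor, which is constant only for $\lambda=\frac12$. Call an error estimate explicit if its rate belongs to a Hardy field. We prove that an explicit estimate can attain $\Lambda$ near the threshold only for Halley's method with a rational majorant of degree two. We also determine the best fraction of $\Lambda$ that explicit estimates can guarantee at the threshold.

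*Key words:* Majorizing method, γ-Condition, Error estimate, Lower bound, Hardy field.

## 1. Introduction

Let $f$ map an open subset of a Banach space into a Banach space, and put $H_f(x)=f'(x)^{-1}f''(x)f'(x)^{-1}f(x)$. The Chebyshev–Halley family for the equation $f(x)=0$ is

$$x_{n+1}=x_n-\Big[I+\tfrac12H_f(x_n)(I-\lambda H_f(x_n))^{-1}\Big]f'(x_n)^{-1}f(x_n),\qquad 0\le\lambda\le1.\tag{1.1}$$

The values $\lambda=0,\frac12,1$ give the Chebyshev, Halley and super-Halley methods. The majorizing method bounds the error by $r_1-t_n$, where $t_n$ is the same iteration applied to a scalar function $h$ with first zero $r_1$. This bound is attained, but it is given only by a recursion. For Newton's method it has a closed form under the hypotheses of Kantorovich [6] and of Smale [14], and one would like the same for (1.1).

In [7], Gutiérrez and Hernández treat (1.1) with a cubic polynomial $h$. In [8], Han asserts, without proof, that this choice admits no explicit error estimate. He uses instead

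$$h(t)=\beta-t+\frac{\gamma t^2}{1-\gamma t},\qquad \alpha=\beta\gamma\le3-2\sqrt2,\tag{1.2}$$

and derives explicit bounds, which are exact for $\lambda=\frac12$. More general majorants are studied in [15], and for Halley's method in [10]. To our knowledge, the optimal rate

$$\Lambda=-\lim_{n\to\infty}3^{-n}\log(r_1-t_n)\tag{1.3}$$

has been found only in the cases where the recursion can be solved.

We determine how far such estimates can be improved, for every majorant satisfying (2.1) below. Put

$$\rho=\frac{3-2\lambda}{8-4\lambda},\qquad \nu=\frac{\log3}{\log(1/\rho)},\tag{1.4}$$

so that $\nu$ decreases from $1.120\ldots$ to $0.792\ldots$ as $\lambda$ goes from $0$ to $1$. Let $\delta$ be the square root of the margin in the convergence criterion, normalized as in (2.5). Apart from the fourth order case, we prove the following as $\delta\to0$.

1. $\Lambda$ is asymptotic to $\delta^\nu$ times a positive log-periodic factor, with a logarithmic correction when $\lambda=1$. The periodic factor is nonconstant for all $\lambda\ne\frac12$ (Theorem 3.1).
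2. For $\lambda=\frac12$, a higher derivative of $\Lambda$ oscillates, unless $h$ is rational of degree two (Theorem 4.1).
3. Hence an explicit estimate, in the sense of Definition 2, attains $\Lambda$ only for Halley's method with such an $h$. For the super-Halley method, the best fraction of $\Lambda$ that explicit estimates can guarantee is $0.962\ldots$ (Theorem 5.1).

In particular, for estimates of optimal rate, Han's assertion about cubic majorants is true for every $\lambda$. It is also true of his own majorant (1.2) whenever $\lambda\ne\frac12$.

Log-periodic factors are familiar from branching processes [9] and hierarchical models [2]. For a fixed polynomial map, Derfel, Grabner and Vogl [3, Theorem 2.2] decide when the factor is constant, and Lemma 5 is an analogue for the rational maps that arise here. Section 4 uses the Mellin transform method for harmonic sums [5].

## 2. Majorizing Function

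Throughout, $\varphi$ is real analytic in a neighbourhood of $[0,R]$, and

$$\varphi(0)=\varphi'(0)=0,\qquad\varphi''(0)>0,\qquad\varphi'''\ge0\ \text{ on }[0,R],\qquad\varphi'(R)=1.\tag{2.1}$$

Put $h(t)=\beta-t+\varphi(t)$ and $\beta_*=R-\varphi(R)$. For $0<\beta\le\beta_*$, the function $h$ has exactly one zero $r_1$ in $(0,R]$.

**Definition 1.** *We say that $h$ majorizes $f$ at $x_0$ if $f$ is $C^3$ near the ball $\|x-x_0\|\le R$, $f'(x_0)$ is invertible, and on this ball*

$$\|f'(x_0)^{-1}f(x_0)\|\le\beta,\quad\|f'(x_0)^{-1}f''(x_0)\|\le\varphi''(0),\quad\|f'(x_0)^{-1}f'''(x)\|\le\varphi'''(\|x-x_0\|).$$

For (1.2) this is the γ-condition. (The denominator in [8, (2.4)] is printed with exponent 3, but the proofs there use $h'''$, which has exponent 4.)

Let $G$ be the iteration function (1.1) for $h$, and let $t_0=0$, $t_{n+1}=G(t_n)$. Square brackets denote divided differences.

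**Lemma 1.** *Let $r$ be a zero of $h$, and put $d=r-t$, $p=\varphi[t,t,r]$, $q=\varphi[t,t,t,r]$. Then*

$$r-G(t)=\frac{d^3A}{-h'\,(h'^2-\lambda hh'')},\qquad A=qh'^2+ph''\Big((1-\lambda)\frac hd+\frac{dp}2\Big),\tag{2.2}$$

*where $h,h',h''$ are evaluated at $t$. Moreover, $0\le H_h\le\frac12$ on $[0,r_1)$, and $t_n$ increases strictly to $r_1$.*

*Proof.* We have $h+dh'+d^2p=0$ and $p=\frac12h''+dq$. Hence

$$\begin{aligned}h'(h'^2-\lambda hh'')(r-G)&=(h+dh')(h'^2-\lambda hh'')+\tfrac12h^2h''\\&=-d^2p(h'^2-\lambda hh'')+\tfrac12d^2h''(h'+dp)^2=-d^3A.\end{aligned}$$

Now take $r=r_1$ and $0\le t<r_1$. Then $q\ge0$, so $h+dh'+\frac12d^2h''\le0$. This quadratic in $d$ therefore has a real root, which gives $H_h\le\frac12$. It follows that $G(t)>t$. Since $A>0$, also $G(t)<r_1$, and the last assertion follows. ∎

The next lemma is the usual majorizing principle (compare [8, Lemmas 4 and 5]).

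**Lemma 2.** *If $h$ majorizes $f$ at $x_0$, then (1.1) converges to a zero $x^*$ of $f$, and $\|x^*-x_n\|\le r_1-t_n$. There is an $f$ for which equality holds for all $n$.*

*Proof.* We may assume $f'(x_0)=I$. Suppose that $\|x_n-x_0\|\le t_n$ and $\|f(x_n)\|\le h(t_n)$. Integration and the Banach lemma give

$$\|f''(x_n)\|\le h''(t_n),\qquad\|f'(x_n)^{-1}\|\le-1/h'(t_n).$$

Put $u=-f'(x_n)^{-1}f(x_n)$ and $z=(I-\lambda H_f(x_n))^{-1}H_f(x_n)u$. The step is $d=u+\frac12z$, and Taylor's formula gives

$$f(x_{n+1})=\tfrac{1-\lambda}2f''(x_n)(u,z)+\tfrac18f''(x_n)(z,z)+\tfrac12\int_0^1(1-\tau)^2f'''(x_n+\tau d)\,d^3\,d\tau .$$

All coefficients are nonnegative, and the same identity holds for $h$. Thus $\|d\|\le t_{n+1}-t_n$ and $\|f(x_{n+1})\|\le h(t_{n+1})$. The estimate follows by induction.

For equality, take $x_0=0$ and $f=h$ on $t\ge0$, extended to $t<0$ by $f'''(t)=\varphi'''(|t|)$. ∎

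So $r_1-t_n$ is exactly the worst-case error. We now fix notation for $\beta$ near $\beta_*$.

Let $t_n^*$ be the majorizing sequence for $\beta=\beta_*$. In that case $R$ is a double zero of $h$, and $G$ is analytic at $R$ with $G(R)=R$ and $G'(R)=\rho$. Hence the limit

$$\sigma=\lim_{n\to\infty}\rho^{-n}(R-t_n^*)\in(0,\infty)\tag{2.3}$$

exists. Put

$$M=\tfrac12\varphi''(R),\qquad\kappa=2(1-\lambda),\tag{2.4}$$

$$\delta=\sqrt{(\beta_*-\beta)/M},\qquad X=2\delta/\sigma.\tag{2.5}$$

For small $\delta$, the function $h$ has two zeros $r_{1,2}=R\mp\delta+O(\delta^2)$ near $R$, both analytic in $\delta$. For each fixed $n$, $t_n$ is also analytic in $\delta$ at $0$. For $t<r_1$ write

$$a=r_1-t,\quad b=r_2-t,\quad s=\frac{a+b}2,\quad\Delta=\frac{r_2-r_1}2\sim\delta,\quad Y=\log\frac ba .$$

Then $s=\Delta\coth(Y/2)$ and $h=ab\,\varphi[t,r_1,r_2]$. A subscript $n$ means evaluation at $t_n$, and a superscript $+$ means evaluation at $G(t)$. The sequence $Y_n$ is increasing. Since $b_n\to2\Delta$, formula (1.3) reads $\Lambda=\lim3^{-n}Y_n$.

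If $\varphi$ is quadratic, (2.2) gives $a^+/b^+=g(a/b)$, where

$$g(w)=w^3\,\frac{w+\kappa}{1+\kappa w}.$$

This is the map studied in [1]. For $\lambda=1$ it is $w^4$, so the order is four and $t_n$ has a closed form. **From now on we exclude the case in which $\lambda=1$ and $\varphi$ is quadratic.**

When $\lambda=1$, let $m-1$ be the order of vanishing of $\varphi'''$ at $R$. Thus $m=1$ for (1.2) and for cubic majorants. When $\lambda<1$, let $m=0$. Put $\ell=m\log(1/\delta)$.

## 3. Rate of the Majorizing Sequence

In the variable $Y$, the map $g$ becomes

$$k(Y)=3Y+\log\frac{1+\kappa w}{\kappa+w},\qquad k'(Y)=3+\frac{(1-\kappa^2)w}{(\kappa+w)(1+\kappa w)},\qquad w=e^{-Y}.$$

For $Y\ge0$, the derivative $k'(Y)$ lies between $3$ and $k'(0)=1/\rho$. In particular $k'\ge\frac83$.

**Lemma 3.** *There is $s_0>0$ such that the following hold uniformly for $\Delta<s\le s_0$ as $\delta\to0$.*

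(a) *If $\lambda<1$, then $Y^+=k(Y)+O(\delta)$. If $\lambda=1$, the same holds in every bounded range $Y\le T$.*

(b) *If $\lambda=1$ and $Y\ge1$, then $Y^+=3Y+\min(Y,\ell)+O(1)$.*

*Proof.* Let $A_1,A_2$ be the values of $A$ in (2.2) for $r=r_1,r_2$. Then $Y^+=3Y+\log(A_2/A_1)$.

Substitute $h'=\varphi'(t)-1$ and $h/a=b\,\varphi[t,r_1,r_2]$. This exhibits $A_1$ as an analytic function of $(t,r_1,r_2)$ near $(R,R,R)$, and $A_2$ is obtained from it by exchanging $r_1$ and $r_2$. Separating the linear parts, we get

$$A_1=M^3(a+\kappa b+\Psi_1),\qquad A_2=M^3(b+\kappa a+\Psi_2).$$

Here $\Psi_1=\Psi(t,r_1,r_2)$ and $\Psi_2=\Psi(t,r_2,r_1)$, where $\Psi$ vanishes to second order at $(R,R,R)$. Thus $\Psi_1,\Psi_2=O(s^2)$ and $\Psi_1-\Psi_2=O(s\delta)$.

Suppose that $\kappa>0$ or $Y\le1$. Then $a+\kappa b$ and $b+\kappa a$ are both of order $s$, and they differ by $O(\delta)$. So the quotients $\Psi_1/(a+\kappa b)$ and $\Psi_2/(b+\kappa a)$ are $O(s)$ and differ by $O(\delta)$. This gives (a) when $s_0$ is small. If $\kappa=0$ and $1\le Y\le T$, then $a$, $b$ and $s$ are of order $\delta$, and both quotients are $O(\delta)$. This completes (a).

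In case (b), $b\asymp\delta$, and $R-\xi\asymp\delta$ for all $\xi\in[t,r_1]$. Hence $|h'(t)|\asymp\delta$ and $\varphi[t,t,t,r_1]\asymp\delta^{m-1}$. By (2.2), $A_1\asymp a+\delta^{m+1}$, while $A_2\asymp\delta$. Therefore $A_1/A_2\asymp e^{-Y}+e^{-\ell}$, which is (b). ∎

By Koenigs' theorem [11, §8], there is a function $L$, analytic at $0$, with

$$L(0)=0,\qquad L'(0)=1,\qquad L(x/\rho)=k(L(x)).$$

The functional equation extends $L$ to an increasing analytic diffeomorphism of $[0,\infty)$. Let $K=L^{-1}$. For $\lambda=\frac12$ and $\lambda=1$, $L$ is the identity.

**Lemma 4.** *Fix $T\ge1$, and let $n=n(\delta)$ be the first index with $Y_n\ge T$. As $\delta\to0$, $Y_n$ stays bounded and $K(Y_n)\sim X\rho^{-n}$.*

*Proof.* Choose $j_0$ with $R-t_{j_0}^*<s_0/2$. For small $\delta$, Lemma 3 applies to every $t_j$ with $j\ge j_0$. For fixed $j$ we have

$$Y_j/\delta\to2/(R-t_j^*).\tag{3.1}$$

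So $n\to\infty$, and $Y_n\le k(T)+O(\delta)$. Since $K$ is Lipschitz on bounded sets,

$$K(Y_{j+1})=K(Y_j)/\rho+O(\delta),\qquad j_0\le j<n.$$

Summation gives $|\rho^nK(Y_n)-\rho^jK(Y_j)|\le C\delta\rho^j$ for $j_0\le j\le n$. Divide by $\delta$, let $\delta\to0$, and then let $j\to\infty$. By (3.1) and (2.3), $\rho^nK(Y_n)/\delta\to2/\sigma$. ∎

We next define the periodic factor $P$. It depends on $\lambda$ only.

For $\lambda<1$, the difference $k(Y)-3Y$ is bounded. With $k^j$ denoting the $j$-th iterate, the limit $U(Y)=\lim3^{-j}k^j(Y)$ therefore exists uniformly on $[0,\infty)$. It satisfies

$$U(k(Y))=3U(Y),\qquad U(Y)=Y+O(1),$$

so $U>0$ on $(0,\infty)$. Since $k'(Y)=3+O(e^{-Y})$, the product $U'(Y)=\prod_{j\ge0}\frac13k'(k^j(Y))$ is bounded on $[1,\infty)$. Define

$$P(\log x)=x^{-\nu}U(L(x)),\qquad x>0.\tag{3.2}$$

For $\lambda=1$, let $P$ be the function of period $\log4$ given by

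$$P(\log u)=u^{-\nu}\big(u+\tfrac12\big),\qquad1\le u\le4.\tag{3.3}$$

Both endpoint values are $\frac32$. In all cases $P$ is positive and continuous, with period $\log(1/\rho)$.

**Lemma 5.** *$P$ is constant if and only if $\lambda=\frac12$.*

*Proof.* For $\lambda=\frac12$ we have $P=1$, and (3.3) is not constant. So let $\lambda<1$ and suppose that $P\equiv C$.

The function $\mathcal L(x)=e^{-L(x)}=1-x+\cdots$ satisfies $\mathcal L(x/\rho)=g(\mathcal L(x))$. It therefore extends meromorphically to $\mathbb C$.

Since $g(w)=\kappa w^3+\cdots$, Böttcher's theorem [11, §9] gives a real analytic germ $\psi(w)=\sqrt\kappa\,w+\cdots$ with $\psi\circ g=\psi^3$. For large $Y$ we have $U(Y)=-\log\psi(e^{-Y})$. Thus, by (3.2),

$$\mathcal L(z^{1/\nu})=\psi^{-1}(e^{-Cz})$$

for large positive $z$, and hence for all $z$ of large real part.

The left side is meromorphic on $\mathbb C\setminus(-\infty,0]$, and the right side has period $2\pi i/C$. By analytic continuation,

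$$\mathcal L(z^{1/\nu})=\mathcal L\big((z+2\pi i/C)^{1/\nu}\big),\qquad\operatorname{Re}z>0.$$

Here the right side is meromorphic at $z=0$, whereas the left side equals $1-z^{1/\nu}+o(z^{1/\nu})$ as $z\downarrow0$. So $1/\nu=\log_3(1/\rho)$ is an integer. As $\frac83\le1/\rho\le4$, this forces $\rho=\frac13$, that is, $\lambda=\frac12$. ∎

**Theorem 3.1.** *Let $\varphi$ satisfy (2.1), and let $\varphi$ be nonquadratic if $\lambda=1$. For small $\delta$ the limit (1.3) exists, and as $\delta\to0$,*

$$\Lambda\sim X^\nu P(\log X)\qquad\text{if }0\le\lambda<1,\tag{3.4}$$

$$\Lambda\sim X^\nu\ell^{1-\nu}P\big(\log(X/\ell)\big)\qquad\text{if }\lambda=1.\tag{3.5}$$

*Moreover, with $C$ independent of $n$ and of small $\delta$,*

$$r_1-t_n\le C\delta^{-m/2}\exp(-3^n\Lambda),\qquad n\ge0.\tag{3.6}$$

*Proof.* Let $\lambda<1$, and take $n$ from Lemma 4 with $T=1$. For $j\ge n$, Lemma 3(a) and the bound on $U'$ give $U(Y_{j+1})=3U(Y_j)+O(\delta)$. So $\Lambda=\lim3^{-j}U(Y_j)$ exists, and

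$$\Lambda=3^{-n}\big(U(Y_n)+O(\delta)\big)\sim3^{-n}U\big(L(X\rho^{-n})\big)=X^\nu P(\log X).$$

Let $\lambda=1$. Let $n$ be as in Lemma 4, and let $n'$ be the first index with $Y_{n'}\ge\ell$. For $n\le j<n'$, Lemma 3(b) gives $Y_{j+1}=4Y_j+O(1)$, with a constant independent of $T$. Hence

$$4^{-n'}Y_{n'}=4^{-n}\big(Y_n+O(1)\big)=X\big(1+o(1)+O(1/T)\big).$$

Since $n'$ does not depend on $T$, we get $Y_{n'}\sim4^{n'}X$. Put $u=Y_{n'}/\ell$, so that $1\le u\le4+o(1)$.

For $j\ge n'$ we have $Y_{j+1}=3Y_j+\ell+O(1)$. So $\Lambda$ exists, and

$$\Lambda=3^{-n'}\big(Y_{n'}+\tfrac12\ell+O(1)\big)\sim\Big(\frac X{u\ell}\Big)^\nu\ell\,\big(u+\tfrac12\big).$$

Since $\log u=\log(X/\ell)+n'\log4+o(1)$, this is (3.5).

Finally, Lemma 3 and (3.1) give $Y_{j+1}\le3Y_j+\ell+C'$ for all $j\ge0$. Thus $3^n\Lambda\le Y_n+\frac12(\ell+C')$ for all $n$. Now (3.6) follows from $a_n\le r_2e^{-Y_n}$. ∎

## 4. The Case of Halley's Method

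In this section $\lambda=\frac12$. Theorem 3.1 gives only $\Lambda\sim2\delta/\sigma$, so we have to look at higher order terms.

We say that $h$ has *degree two* if it is a quotient of two polynomials of degree at most two. This property does not depend on $\beta$. Put $v=ab/h=1/\varphi[t,r_1,r_2]$. Primes on $v$ denote derivatives in $t$.

**Lemma 6.** *There is a function $V(s,\delta)$, analytic at $(0,0)$, such that*

$$Y^+=3Y-\Delta V(s,\delta).$$

*It is independent of $s$ if and only if $h$ has degree two.*

*Proof.* Halley's map is $G=t+2(1/h)'/(1/h)''$. Hence

$$a^+=\frac{(a/h)''}{(1/h)''},\qquad b^+=\frac{(b/h)''}{(1/h)''}.$$

Since $a/h=v/b$ and $b/h=v/a$, we obtain

$$\frac{a^+}{b^+}=\frac{T_2}{T_1}\Big(\frac ab\Big)^3,\qquad T_1=v+av'+\tfrac12a^2v'',\quad T_2=v+bv'+\tfrac12b^2v''.\tag{4.1}$$

Both $T_1$ and $T_2$ equal $1/M$ at $s=\delta=0$, and $T_2-T_1=2\Delta(v'+sv'')$. So $V=\Delta^{-1}\log(T_2/T_1)$ is analytic. Differentiation gives

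$$\partial_tV=\frac{v'''\,(2sv+abv')}{T_1T_2}.$$

This vanishes identically exactly when $v'''\equiv0$, that is, when $h$ has degree two. ∎

Suppose that $h$ does not have degree two, and put $W(s,\delta)=V(s,\delta)-V(\Delta,\delta)$. Then $W\not\equiv0$ and $W$ is divisible by $s-\Delta$. Let $p(s,\delta)$ be the lowest nonzero homogeneous part of $W$, and let $d\ge1$ be its degree. Then $p(1,1)=0$, and on a small bidisc

$$|V|\le C_0,\qquad|W|\le C|s-\Delta|\,(|s|+|\delta|)^{d-1}.\tag{4.2}$$

Define

$$N=d+3,\qquad\Phi(y)=y^{d+1}p\big(\coth(y/\sigma),1\big),\qquad Q(y)=\sum_{j\in\mathbb Z}3^jy\,\Phi^{(N)}(3^jy).$$

The function $\Phi$ is analytic at $0$. It decays exponentially as $y\to+\infty$, together with all its derivatives. So $Q$ is continuous on $(0,\infty)$, and $Q(3y)=Q(y)$.

**Lemma 7.** *Regard $\Lambda$ as a function of $\delta$. For each $y>0$, $\delta\Lambda^{(N)}(\delta)\to-\frac13Q(y)$ along the sequence $\delta=3^{-j}y$, $j\to\infty$.*

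*Proof.* Put $z_n=Y_n/(2\Delta)$. For fixed $n$, this is analytic in $\delta$ at $0$, with $z_n(0)=1/(R-t_n^*)$. By Lemma 6,

$$z_{n+1}=3z_n-\tfrac12V(s_n,\delta),\qquad s_n=\Delta\coth(\Delta z_n).\tag{4.3}$$

We first continue this recursion to complex $\delta$. Choose $n_0$ so that $z_*=z_{n_0}(0)$ is large, and in particular $z_*\ge5C_0$. Then choose a small $\delta_0$ such that, for complex $|\delta|<\delta_0$, both $z_{n_0}/z_*$ and $\Delta/\delta$ are within $\frac1{20}$ of $1$. With $c_0=3^{n_0}/z_*$, let

$$\Omega=\{|y|<c_0\}\cup\{|\arg y|<\pi/4\},\qquad\Omega_n=\{|\delta|<\delta_0,\ 3^n\delta\in\Omega\}.$$

We claim that for $n\ge n_0$, $z_n$ is holomorphic on $\Omega_n$ and satisfies $|3^{n_0-n}z_n-z_*|\le z_*/10$ there.

Assume this up to the index $n$. Then $\xi=\Delta z_n$ equals $3^n\delta/c_0$ times a factor within $\frac16$ of $1$. So $|\xi|<\frac76$ or $|\arg\xi|<\pi/3$. On this set, with an absolute constant $C$,

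$$|\xi\coth\xi|\le C(1+|\xi|),\qquad|\xi(\coth\xi-1)|\le Ce^{-|\xi|/2}.\tag{4.4}$$

Thus $|s_n|\le C(1/|z_n|+|\Delta|)$. If $z_*$ is large enough and $\delta_0$ small enough, then $(s_n,\delta)$ lies in the bidisc of (4.2). So (4.3) defines $z_{n+1}$ holomorphically on $\Omega_n\supset\Omega_{n+1}$, and

$$|3^{n_0-n-1}z_{n+1}-z_{n_0}|\le C_0/4\le z_*/20.$$

This proves the claim.

By (4.3), $|3^{-n}z_n-3^{-j}z_j|\le C_03^{-j}$ on $\Omega_n$ whenever $n\ge j\ge n_0$. Each $z_j$ is continuous at $0$, so (2.3) gives $3^{-n}z_n(3^{-n}y)\to1/\sigma$ locally uniformly on $\Omega$. Define

$$\Phi_n(y)=3^{n(d+1)}\,\Delta\,W(s_n,\delta)\Big|_{\delta=3^{-n}y}.$$

Then $3^ns_n\to y\coth(y/\sigma)$, and so $\Phi_n\to\Phi$ locally uniformly on $\Omega$. By (4.2) and (4.4), $|\Phi_n(y)|\le Ce^{-c|y|}$ on $3^n\Omega_n$, with $C,c>0$ independent of $n$. Cauchy's inequality on discs of fixed radius now gives

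$$|\Phi_n^{(N)}(y)|\le C'e^{-cy},\qquad0<y\le3^n\delta_0/2.\tag{4.5}$$

Summing the recursion of Lemma 6, we have

$$\Lambda=3^{-n_0}\Big(Y_{n_0}-\tfrac12\Delta V(\Delta,\delta)\Big)-\frac13\sum_{n\ge n_0}3^{-n(d+2)}\Phi_n(3^n\delta).$$

The first term is analytic at $\delta=0$. The series converges uniformly in a sector, so it may be differentiated termwise. This yields

$$\delta\Lambda^{(N)}(\delta)=O(\delta)-\frac13\sum_{n\ge n_0}3^n\delta\,\Phi_n^{(N)}(3^n\delta).$$

Put $\delta=3^{-j}y$ and shift the index by $j$. The lemma follows from (4.5) by dominated convergence. ∎

**Lemma 8.** *$Q$ is not constant.*

*Proof.* The integral $J(\omega)=\int_0^\infty\Phi^{(N)}(y)y^{\omega-1}dy$ is holomorphic for $\operatorname{Re}\omega>0$. If $\tau$ is an integer multiple of $2\pi/\log3$, then

$$\int_1^3Q(y)\,y^{i\tau}\,\frac{dy}y=J(1+i\tau).$$

So it suffices to show that $J(1+i\tau)\ne0$ for all large $\tau$.

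As a function of $u=e^{-2y/\sigma}$, the expression $p(\coth(y/\sigma),1)$ is a nonzero polynomial in $1/(1-u)$, and it vanishes at $u=0$. It therefore equals $\sum_{l\ge1}q(l)u^l$ for a nonzero polynomial $q(l)=\sum_jq_jl^j$.

For large $\operatorname{Re}\omega$, integrate by parts $N$ times and then integrate termwise. This gives

$$J(\omega)=(-1)^N(\omega-1)\cdots(\omega-N)\,\Gamma(\omega-2)\Big(\frac\sigma2\Big)^{\omega-2}\sum_jq_j\,\zeta(\omega-2-j),$$

where $\zeta$ is Riemann's function. By analytic continuation the identity holds at $\omega=1+i\tau$, $\tau>0$, and there the factors in front of the sum are nonzero.

The functional equation of $\zeta$ gives $|\zeta(-1-j+i\tau)|\asymp\tau^{j+3/2}$ as $\tau\to\infty$ [13, Ch. V]. So the term with $j=\deg q$ dominates, and the sum is nonzero for large $\tau$. ∎

**Theorem 4.1.** *Let $\lambda=\frac12$ and let $\varphi$ satisfy (2.1). If $h$ has degree two, then for small $\delta$*

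$$r_1-t_n=\frac{\eta^{3^n}}{\sqrt\theta-\eta^{3^n}}(r_2-r_1),\qquad\theta=\frac{v(r_2)}{v(r_1)},\quad\eta=\sqrt\theta\,\frac{r_1}{r_2}.\tag{4.6}$$

*Otherwise there is an integer $N$ such that $\delta\Lambda^{(N)}(\delta)$ has no limit, finite or infinite, as $\delta\to0$.*

*Proof.* If $h$ has degree two, then $v$ is a polynomial of degree at most two, so $T_j=v(r_j)$ in (4.1). Thus $\sqrt\theta\,a/b$ is cubed at each step, which gives (4.6). The second assertion follows from Lemmas 7 and 8. ∎

For the majorant (1.2), formula (4.6) is Han's.

## 5. Main Theorem

A *Hardy field* is a field of germs of real functions at $+\infty$ that is closed under differentiation. We use two standard facts [12]:

- Every element of a Hardy field has a limit in $[-\infty,\infty]$.
- Every Hardy field is contained in one that contains the real constants and the identity function, and is closed under $\exp$ and under $\log$ of positive elements.

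A function of $\beta$, as $\beta\uparrow\beta_*$, is regarded as a germ at $+\infty$ in the variable $1/(\beta_*-\beta)$.

**Definition 2.** *Fix $\varphi$ and $\lambda$. An error estimate is a function $B(n,\beta)$ such that $\|x^*-x_n\|\le B(n,\beta)$ for all $n$, all $\beta<\beta_*$ sufficiently close to $\beta_*$, and all $f$ majorized by $h$. Its rate is*

$$\Lambda_B(\beta)=\liminf_{n\to\infty}\big(-3^{-n}\log B(n,\beta)\big).$$

*The estimate is explicit if $\Lambda_B$ belongs to a Hardy field.*

This is a weak requirement. It holds for every estimate of finite rate given by a finite formula in $n$ and $\beta$ that is built from arithmetic operations, real powers, $\exp$, $\log$, the zeros $r_1,r_2$, and analytic functions restricted to compact boxes. Indeed, such a formula and its rate are definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$, whose germs form a Hardy field [4]. What the definition rules out is a rate that oscillates indefinitely, for example through the sine or the fractional part of an unbounded quantity.

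By Lemma 2, every error estimate satisfies $\Lambda_B\le\Lambda$.

**Theorem 5.1.** *Let $\varphi$ satisfy (2.1), let $0\le\lambda\le1$, and let $\varphi$ be nonquadratic if $\lambda=1$.*

(a) *An explicit estimate with $\Lambda_B=\Lambda$ for all $\beta$ near $\beta_*$ exists if and only if $\lambda=\frac12$ and $h$ has degree two.*

(b) *Taking the supremum over all explicit estimates,*

$$\sup_B\ \liminf_{\beta\uparrow\beta_*}\frac{\Lambda_B}{\Lambda}=c(\lambda):=\frac{\min P}{\max P}.$$

*The constant $c(\lambda)$ does not depend on $\varphi$, and $c(\lambda)<1$ for every $\lambda\ne\frac12$. With $\nu=\log3/\log4$,*

$$c(1)=\tfrac23\,\nu^{-\nu}(2-2\nu)^{\nu-1}=0.962\ldots$$

*Proof.* (b) Let $D=X^\nu$ if $\lambda<1$, and $D=X^\nu\ell^{1-\nu}$ if $\lambda=1$. The argument of $P$ in Theorem 3.1 is continuous in $\delta$ and tends to $-\infty$. Hence $\Lambda/D$ has lower limit $\min P$ and upper limit $\max P$.

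If $B$ is explicit, then $\Lambda_B$ and $D$ lie in a common Hardy field. So $\Lambda_B/D$ has a limit, and this limit is at most $\min P$ because $\Lambda_B\le\Lambda$. Along a sequence on which $\Lambda/D\to\max P$, the limit of $\Lambda_B/\Lambda$ is then at most $c(\lambda)$.

Conversely, let $0<\varepsilon<1$. By Theorem 3.1 and Lemma 2,

$$B(n,\beta)=C\delta^{-m/2}\exp\big(-(1-\varepsilon)\,3^nD\min P\big)$$

is an explicit error estimate. For this estimate the lower limit of $\Lambda_B/\Lambda$ is $(1-\varepsilon)c(\lambda)$.

Lemma 5 gives $c(\lambda)<1$ for $\lambda\ne\frac12$. In (3.3) the maximum is $\frac32$, and the minimum is attained at $u=\nu/(2-2\nu)$. This gives $c(1)$.

(a) For $\lambda\ne\frac12$, no such estimate exists by (b). Let $\lambda=\frac12$. If $h$ has degree two, then (4.6) is an estimate with rate $\Lambda=-\log\eta$. It is explicit because $\eta$ is an algebraic function of $\beta$.

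If $h$ does not have degree two, suppose that $\Lambda$ lies in a Hardy field. Enlarge the field so that it contains $\delta$. It is then closed under $d/d\delta$, so $\delta\Lambda^{(N)}(\delta)$ has a limit. This contradicts Theorem 4.1. ∎

Thus, for $\lambda\ne\frac12$, every explicit estimate exceeds the worst-case error by a factor that grows doubly exponentially in $n$, for some values of $\beta$ arbitrarily close to $\beta_*$. For a cubic polynomial majorant, no member of the family has an explicit estimate of optimal rate near $\beta_*$.

We finish by comparing these results with [8]. For (1.2), $\delta$ is a constant multiple of $(3-2\sqrt2-\alpha)^{1/2}$. Put

$$\theta=\frac{1-\gamma r_2}{1-\gamma r_1},\qquad Z=-\log\Big(\sqrt\theta\,\frac{r_1}{r_2}\Big).$$

Then $Z\asymp\delta$ as $\delta\to0$.

For $\lambda>\frac12$, the estimate [8, (3.13)] has rate $Z$. Since $\nu<1$, Theorem 3.1 shows that $Z/\Lambda\to0$.

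For $\lambda<\frac12$, the estimate [8, (3.14)] has base $\sqrt\kappa\,e^{-Z}$. This exceeds $1$ for $\alpha$ near $3-2\sqrt2$, and the stated bound is then negative for $n\ge1$. No estimate with a rate of order $\delta$ can replace it, because $\nu>1$. The following replacement holds for all $\alpha<3-2\sqrt2$, and its rate has the optimal order $\delta^\nu$.

**Theorem 5.2.** *Suppose that the function (1.2) majorizes $f$ at $x_0$, with $\alpha<3-2\sqrt2$, and let $0\le\lambda\le\frac12$. Then*

$$\|x^*-x_n\|\le\frac{r_2}{\sqrt\theta}\exp\Big(-\frac{3^n}2\min(Z,Z^\nu)\Big),\qquad n\ge0.$$

*Proof.* By scaling we may take $\gamma=1$. The identity [8, (3.5)] reads

$$\frac{a^+}{b^+}=\theta\,\frac{\chi+(\frac12-\lambda)b}{\chi+(\frac12-\lambda)a}\Big(\frac ab\Big)^3,\qquad\chi=(1-t)\big(b(1-r_1)+a(1-t)\big).$$

Since $\chi\ge(1-r_1)^2(a+b)\ge\frac12(a+b)$, the middle factor is at most $(w+\kappa)/(1+\kappa w)$ with $w=a/b$. As $\kappa\ge1$, this bound does not decrease when $w$ is replaced by $\sqrt\theta\,w$. Hence $Z_n=-\log(\sqrt\theta\,a_n/b_n)$ satisfies $Z_0=Z$ and

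$$Z_{n+1}\ge k(Z_n)\ge\max\big(Z_n/\rho,\ 3Z_n-\log2\big).$$

It follows that $Z_n\ge\rho^{-n}Z$, and that $Z_n\ge3^{n-j}(Z_j-0.35)$ for $j\le n$.

If $Z\ge1$, taking $j=0$ gives $Z_n\ge3^nZ/2$. If $Z<1$, let $j$ be the least index with $y=\rho^{-j}Z\ge1$. Then $y<3$, and $1\le\nu<1.13$. For $n<j$ we have $Z_n\ge(\rho^{-n}Z)^\nu=3^nZ^\nu$. For $n\ge j$ we have

$$Z_n\ge0.65\cdot3^{n-j}y=0.65\,y^{1-\nu}\,3^nZ^\nu\ge\tfrac12\,3^nZ^\nu .$$

Since $a_n\le r_2\theta^{-1/2}e^{-Z_n}$, the result follows from Lemma 2. ∎
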